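\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}

\title{Design-Based Root-$n$ Estimation under Two-Way Clustered Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax rate for the average treatment effect in a finite population when assignment is clustered on two dimensions. The assignment probability is an unknown function of unobserved cluster shocks, bounded away from zero and one, and the potential outcomes are arbitrary bounded numbers. The variance of least squares is inflated by the cluster sizes, but the minimax mean squared error is of order $1/n$ for every cluster structure, with constants that depend only on the overlap bound. Clusters may be few or many, and their intersections may be arbitrarily unbalanced or empty. Under overlap, therefore, clustering can slow the attainable rate only through sampling. Some overlap condition is necessary.
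\end{abstract}

\section{Introduction}

When treatment is assigned in clusters, least squares is less precise than the sample size suggests. Abadie et al.\ (2020, 2023) gave this fact a design-based foundation, in which potential outcomes are fixed and only sampling and assignment are random. Yap (2023) carried the analysis to two clustering dimensions, with a mechanism in which a unit's assignment probability is the product of two unobserved cluster shocks. Under the conditions of that paper, and with all $n$ units observed, the variance of the difference in means is at least of order $\sum_c N_c^2/n^2$, where $N_c$ is the size of cluster $c$ and the sum runs over both dimensions. Later work studies when the variance estimator of Cameron et al.\ (2011) is valid and how to improve on it (Xu and Yap, 2024; Yap, 2026; Tian et al., 2026). This literature analyzes particular estimators of the treatment effect. It leaves open whether the lost precision is missing from the data or only from the estimator.

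This paper shows that, under overlap, it is missing only from the estimator. For every way of arranging $n$ units into clusters on two dimensions, I construct an estimator of the average treatment effect (ATE) with mean squared error at most $C/n$. The bound holds in finite samples, uniformly over bounded potential outcomes and over all functions that map the cluster shocks to an assignment probability in $[\eps,1-\eps]$. The constant depends only on $\eps$. There is no outcome model, no smoothness or rank condition on the mechanism, and no condition on the number or sizes of the clusters. No estimator has worst-case error below $1/n$, so the minimax rate is that of an experiment randomized unit by unit.

With one dimension, post-stratifying on the clusters removes the cluster shocks (Holt and Smith, 1979; Miratrix et al., 2013). With two, post-stratifying on one dimension leaves the shocks of the other, an intersection may contain a single unit, and two-way fixed effects do not in general target the ATE (Xu and Yap, 2024). Abadie et al.\ (2024) and Hoshino and Yanagi (2024) estimate latent assignment probabilities from a complete array. They allow confounding, which I do not, but on a general cluster structure these probabilities need not be estimable. Chen et al.\ (2020) study the same worst-case criterion as this paper and compute near-optimal weights when the distribution of the observed set is known. Here that distribution is unknown.

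The construction has two parts. The first builds weights that approximately balance both dimensions, in the spirit of calibration (Deville and S\"arndal, 1992). The weights are averages over copies of a fixed tree in the graph of clusters. Every copy has the same distribution, so the mean of a weight does not depend on the shape of its neighborhood. Restricting sums to distinct indices to control bias is familiar from higher-order influence functions (Robins et al., 2008). The remaining errors are small, but they can be correlated over long distances, and their covariance is unknown. I show that it is dominated by a matrix that can be computed from the cluster labels. The second part uses this matrix in an augmentation term (Robins et al., 1994), which leaves out one cluster at a time as in cross-validated kriging (Dubrule, 1983).

The theorem settles the rate, and not the constant or a limit distribution. The general estimator has a large constant and is not proposed for routine use. For balanced designs I give a simple estimator with an explicit bound.

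\section{Setting} \label{sec:setting}

There are $n$ units. Unit $i$ belongs to cluster $g_i$ on dimension $G$, to cluster $h_i$ on dimension $H$, and to the intersection $m_i=(g_i,h_i)$. The list of these labels is the \emph{cluster structure}, which is observed and arbitrary. The potential outcomes $y_i(0),y_i(1)\in[-1,1]$ are nonstochastic. We observe $W_i\in\{0,1\}$ and $Y_i=y_i(W_i)$, and the estimand is
\[
\tau=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big).
\]
All units are sampled until Corollary \ref{cor:sampling}.

\subsection{Two-Way Clustering on Assignment}

\begin{assumption} \label{asmp:design}
There are independent, unobserved $U[0,1]$ variables $A_g$, $B_h$, $Z_m$, $e_i$ and a measurable function $\pi:[0,1]^3\to[0,1]$ such that $W_i=1\{e_i\le\pi_i\}$, where $\pi_i:=\pi(A_{g_i},B_{h_i},Z_{m_i})$.
\end{assumption}

\begin{assumption} \label{asmp:overlap}
$\eps\le\pi\le1-\eps$ for a known $\eps\in(0,1/2]$.
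\end{assumption}

Uniformity of the shocks is a normalization. Assumption \ref{asmp:design} contains the one-way mechanism of Abadie et al.\ (2023) and the product mechanism of Yap (2023), with any distributions for the shocks. The function $\pi$ need not be identified. For instance, suppose that each intersection has at most one unit and that the graph linking intersecting clusters has no cycles. Then every $\pi$ with $E[\pi_i\mid A_{g_i}]=E[\pi_i\mid B_{h_i}]=1/2$ generates independent fair coin flips.

\subsection{Two Benchmarks} \label{sec:bench}

Let $\vartheta:=E[1/\{\pi_i(1-\pi_i)\}]\in(0,\infty]$. The first benchmark shows what overlap is needed when the mechanism is known.

\begin{proposition} \label{prop:known}
Suppose Assumption \ref{asmp:design} holds and $\pi$ is known. If $\vartheta<\infty$, every cluster structure admits an estimator with $\sup_yE(\hat\tau-\tau)^2\le\vartheta/n$. If $\vartheta=\infty$, there is a sequence of cluster structures along which $n\inf_{\hat\tau}\sup_yE(\hat\tau-\tau)^2\to\infty$.
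\end{proposition}

The second benchmark is the balanced design, with at least two clusters on each dimension and one unit in every intersection. Let $P_0,\dots,P_3$ be the analysis-of-variance projections of $\mathbb R^n$ on the grand mean, the two main effects and the interaction. Let $w^1$ minimize
\begin{equation} \label{eq:balanced}
\sum_{l=0}^3\frac{\|P_l(w-\mathbf 1)\|^2}{\operatorname{rank}P_l}
\end{equation}
over vectors $w$ that vanish on untreated units. Define $w^0$ in the same way with the arms exchanged.

\begin{proposition} \label{prop:balanced}
In the balanced design, under Assumption \ref{asmp:design}, the estimator $\hat\tau=n^{-1}\sum_i(w_i^1-w_i^0)Y_i$ satisfies $\sup_yE(\hat\tau-\tau)^2\le8\vartheta/n$.
\end{proposition}

Both proofs are short. The first uses knowledge of $\pi$, and the second uses the invariance of the design under relabeling of clusters. The general problem offers neither.

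\section{Minimax Rate and Estimator} \label{sec:main}

\subsection{Main Result} \label{sec:result}

\begin{theorem} \label{thm:main}
For each $\eps\in(0,1/2]$ there is a constant $C_\eps<\infty$ such that, for every $n$ and every cluster structure,
\[
\frac1n\ \le\ \inf_{\hat\tau}\ \sup_{\pi,\,y}\ E(\hat\tau-\tau)^2\ \le\ \frac{C_\eps}{n}.
\]
The supremum is over all mechanisms satisfying Assumptions \ref{asmp:design} and \ref{asmp:overlap} and all potential outcomes in $[-1,1]$. The upper bound is achieved by an explicit estimator that uses only the data and $\eps$.
\end{theorem}

By Chebyshev's inequality, $\hat\tau\pm\sqrt{C_\eps/(\alpha n)}$ covers $\tau$ with probability at least $1-\alpha$ in every finite population. The theorem also separates the roles of sampling and assignment.

\begin{corollary} \label{cor:sampling}
Under Assumptions \ref{asmp:design} and \ref{asmp:overlap}, let the sampling indicators $(R_i)$ have any joint distribution, independent of the variables in Assumption \ref{asmp:design}, with $N:=\sum_iR_i\ge1$. Let $\hat\tau$ be the estimator of Theorem \ref{thm:main} applied to the sampled units, and let $\tau_R:=N^{-1}\sum_iR_i(y_i(1)-y_i(0))$. Then
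\[
\Big|\sqrt{E(\hat\tau-\tau)^2}-\sqrt{E(\tau_R-\tau)^2}\Big|\le\sqrt{C_\eps E[1/N]}.
\]
\end{corollary}

Computing $\tau_R$ would require both potential outcomes of every sampled unit, and its error comes from sampling alone. Hence the dimensions on which assignment is clustered contribute at most an error of the unclustered order.

The rest of this section constructs the estimator. Throughout, $C$ and $c$ denote positive constants that depend only on $\eps$ and may change between appearances, and $\|X\|_2:=(EX^2)^{1/2}$.

\subsection{Reduction to a Graph} \label{sec:graph}

The essential case has one arm and at most one unit per intersection. The cluster structure is then a simple bipartite graph with $n$ edges. Call the $G$ clusters \emph{rows} and the $H$ clusters \emph{columns}, and call both vertices and edges \emph{sites}. In the \emph{graph model}, the sites carry independent $U[0,1]$ variables, written $U_x$ for a vertex $x$ and $e_i$ for an edge $i$, and
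\[
W_i=1\{e_i\le\pi(U_{g_i},U_{h_i})\},\qquad \eps\le\pi\le1,\qquad \eta:=\sup(1-\pi).
\]
We observe $W_i$ and $W_iy_i$, where $|y_i|\le1$.

\begin{proposition} \label{prop:core}
In the graph model there are a set $E_0$ of at least $n/1000$ edges and an estimator $\hat\theta$ of $\theta:=\sum_{i\in E_0}y_i$, both constructed from the graph and $\eps$, such that $E(\hat\theta-\theta)^2\le C\eta n$.
\end{proposition}

Repeating the construction on the remaining edges covers the whole graph. The factor $\eta$ will allow a sum over intersection sizes.

To choose $E_0$, let $d(x)$ be the degree of $x$, and let $D_i\le\Delta_i$ be the smaller and the larger degree of the ends of edge $i$. Call $i$ \emph{eligible} if $d(g_i)\le d(h_i)$. After exchanging the dimensions if necessary, at least half of the edges are eligible. Eligible edges belong to the same \emph{block} if they have the same column and the same value of $\lfloor\log_2D_i\rfloor$. Let $b_i$ be the size of the block of $i$. Given a coloring of the vertices with colors $0,1,2$, let $k_i$ be the number of edges in that block whose row has color 2.

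\begin{lemma} \label{lem:select}
Let $c_0=1/1000$. There are a coloring and a set $E_0$ of at least $c_0n$ eligible edges, with both ends of color 0, such that every $i\in E_0$ satisfies the following.
\begin{enumerate}
\item[(a)] Edge $i$ lies in a subgraph $\mathcal F_i$ of minimum degree at least $c_0D_i$, in which every vertex $x$ has $d(x)\le\Delta_i$ and every vertex other than $g_i,h_i$ has color 1.
\item[(b)] $6(k_i+1)\ge b_i\ge c_0\sqrt{\Delta_i}$.
\end{enumerate}
\end{lemma}

Fix this coloring, $E_0$ and the subgraphs $\mathcal F_i$. From now on, vectors and matrices are indexed by $E_0$. Color 1 supplies the balancing weights, and color 2 supplies the correction.

\subsection{Balancing Weights} \label{sec:weights}

Regard the latent variables of rows and columns as points in two separate copies of $[0,1]$. Let $\sigma=1$ on the row copy and $\sigma=-1$ on the column copy. For $u,u'$ in opposite copies, write $\pi(u,u')$ for the assignment probability, in either order. With integrals taken over the opposite copy, define
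\[
p(u):=\int\pi(u,u')\,du',\qquad
(\mathcal Kf)(u):=(1-p(u))f(u)+\int(\pi(u,u')-\eps)f(u')\,du'.
\]
The kernel of $\mathcal K$ is nonnegative with total mass $1-\eps$. Subtracting $\eps$ in this way is Doeblin's device for Markov chains. Let $\phi:=\sum_{s\ge0}\mathcal K^s[\sigma(1-p)]$.

\begin{lemma} \label{lem:ideal}
There is a number $\kappa\in[\eps,2]$, depending on $\pi$, such that
\[
\omega_i:=W_i\{1+\phi(U_{g_i})-\phi(U_{h_i})\}-\kappa
\]
satisfies $E[\omega_i\mid U_{g_i}]=E[\omega_i\mid U_{h_i}]=0$. The $\omega_i$ are uncorrelated, and $E\omega_i^2\le C\eta$.
\end{lemma}

These ideal weights remove both cluster shocks, but they are infeasible. Each term in the series for $\phi$, however, has an unbiased estimator on a tree.

A \emph{comb of order $s$} is a path $x_0,\dots,x_s$ with $s+1$ ordered leaves attached to each path vertex. Given a word of length $s$ in the letters ``move'' and ``stay'', a walker starts at $x_0$ and forms a product as follows.
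\begin{enumerate}
\item On ``move'', it crosses the next path edge and records the factor $W-\eps$ for that edge.
\item On ``stay'', it remains in place and records $1-W$ for the next unused leaf edge at its vertex.
\item After the last letter, it records a terminal factor $\sigma(1-W)$, with the sign of its vertex and the next unused leaf edge there.
\end{enumerate}
Let $\Phi_s$ be the sum of these products over all $2^s$ words. When the comb follows the graph model, conditioning on the first letter gives, by induction,
\begin{equation} \label{eq:comb}
E[\Phi_s\mid U_{x_0}=u]=\mathcal K^s[\sigma(1-p)](u).
\end{equation}
Let $\mathcal T_s$ be the tree consisting of a \emph{root edge} and two combs of order $s$, one starting at its row end and one at its column end. These trees are nested, and $\mathcal T_s$ has at most $\nu_s:=4(s+2)^2$ sites. With $W$ the treatment of the root edge, define
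\[
\Psi_s:=W\big(\Phi_s^{\rm row}-\Phi_s^{\rm col}\big)-1\{s=0\}(1-W).
\]

Let $\rho:=1-\eps/2$, $t(D):=\lceil2\log D/\log(1/\rho)\rceil$ and $t_i:=t(D_i)$. Call $i$ \emph{heavy} if $D_i>D_0$, where $D_0$ depends only on $\eps$ and is fixed in the proof of Lemma \ref{lem:dom}. For heavy $i$, embed $\mathcal T_{t_i}$ at random in $\mathcal F_i$ in two ways:
\begin{enumerate}
\item $\iota_i$ sends the root edge to $i$, with its column end at $h_i$.
\item $\iota_i'$ sends the column end of the root edge to $h_i$ and never uses $g_i$.
\end{enumerate}
In both, the remaining vertices are placed in a fixed order, parents first. Each is placed uniformly among the available neighbors, not yet used, of its parent's image. For large $D_0$ there are always at least $c_0D_i/2$ choices. Averaging over the embeddings, with the data held fixed, gives
\[
V_i:=1+\sum_{s\le t_i}E_{\iota_i}\Psi_s(\iota_i),\qquad
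T_i:=1+\sum_{s\le t_i}E_{\iota_i'}\Psi_s(\iota_i').
\]
For edges that are not heavy, set $V_i=T_i=0$. In all cases let $z_i:=V_i-T_i$. These statistics are computed from treatments alone, and $V_i=0$ whenever $W_i=0$.

\begin{lemma} \label{lem:dom}
\begin{enumerate}
\item[(a)] $E[V_i\mid U_{h_i}=u]=E[T_i\mid U_{h_i}=u]$, and this function depends on $i$ only through $D_i$.
\item[(b)] $E(T_i-\kappa)^2\le C/D_i$.
\item[(c)] There is a positive semidefinite matrix $\Gamma$, constructed from the graph and $\eps$, with $\Gamma_{ii}\le C/D_i$ and $E[zz']\preceq C\eta(I+\Gamma)$ for every $\pi$.
\end{enumerate}
\end{lemma}

\subsection{Leave-Out Correction} \label{sec:correction}

The diagonal of $\Gamma$ is small, but its eigenvalues can be large, so Lemma \ref{lem:dom} does not yet bound the error of $\sum_iV_iy_i$ at the required rate. Since $\Gamma$ is known, the directions responsible can be removed. Let $M:=I+\Gamma$, and let a subscript $gg$ denote the principal submatrix for the edges in row $g$. Let $\Lambda$ be block diagonal with $\Lambda_{gg}=[(M^{-1})_{gg}]^{-1}$, and put
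\[
Q:=M^{-1}\Lambda,\qquad S:=I-Q.
\]

\begin{lemma} \label{lem:smoother}
$S_{gg}=0$ for every row $g$, $\|Q\|\le C$, $E(z'Qx)^2\le C\eta\|x\|^2$ for nonstochastic $x$, and $E(S'z)_j^2\le C/D_j$.
\end{lemma}

Fix an edge $i^*\in E_0$ that maximizes $D_i$, and let $\hat\kappa$ be the point of $[\eps,2]$ nearest to $T_{i^*}$. Let $L_j$ be the number of treated edges among the $k_j$ edges in the block of $j$ whose rows have color 2. Define
\[
\zeta_j:=T_j-\hat\kappa+(S'z)_j,\qquad
r_j:=\frac{k_j+1}{L_j+1},\qquad
\tilde\theta:=\sum_{j\in E_0}y_j\,(V_j-W_jr_j\zeta_j).
\]
Only treated outcomes enter $\tilde\theta$. The factor $r_j$ estimates the inverse of the treatment rate in column $h_j$. It is biased in small blocks, and a last term removes the effect of this bias.

The \emph{type} of $j$ is $a=(D_j,\Delta_j,k_j)$. Let $n_a$ be the number of edges in $E_0$ of type $a$, and let $\hat\theta_a$ be $n_a$ times the mean of their treated outcomes, or zero if none is treated. Let $F_j:=(1-W_j)1\{L_j=0\}$, and let $\hat\beta_a^1$ and $\hat\beta_a^0$ be the averages of $F_jT_j$ and $F_j$ over these edges. The estimator in Proposition \ref{prop:core} is
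\begin{equation} \label{eq:estimator}
\hat\theta:=\frac1{\hat\kappa}\Big\{\tilde\theta-\sum_a\big(\hat\beta_a^1-\hat\kappa\hat\beta_a^0\big)\hat\theta_a\Big\}.
\end{equation}

\section{Examples}

Consider the balanced design with 1000 clusters on each dimension. Let the assignment probability be the product of a row shock and a column shock, each equal to $0.5$ or $0.9$ with equal probability. Suppose $y_i(1)=y_i(0)$ equals $1$ in half of the rows and $-1$ in the others. The formula in Yap (2023) gives a least squares variance of about $3\times10^{-4}$. Here $\vartheta<5$, so Proposition \ref{prop:balanced} guarantees a mean squared error below $4\times10^{-5}$, for these and all other potential outcomes. The ratio of the two grows like $\sqrt n$.

Next, let every cluster contain $d$ units, with at most one unit per intersection and an arbitrary pattern of empty intersections. Then $\sum_cN_c^2/n^2=2d/n$. Proposition \ref{prop:balanced} does not apply, and the graph may have no symmetries or short cycles. Theorem \ref{thm:main} removes the factor $d$ at whatever speed $d$ grows. It applies equally to an unbalanced panel in which many small clusters on one dimension meet a few very large clusters on the other.

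Finally, suppose a unit is treated exactly when both of its clusters are selected, as in the AND design of Yap (2023). Then $\pi\in\{0,1\}$ and $\vartheta=\infty$, so Proposition \ref{prop:known} rules out the conclusion of Theorem \ref{thm:main}. For the attainable rate, it thus matters whether the cluster shocks determine treatment or only shift its probability. When they only shift it, and overlap holds, the larger order of the clustered standard error is a property of least squares. The sharp constant, and the case of three or more dimensions with an unknown mechanism, remain open.

\clearpage
\appendix

\section{Proofs}

\subsection{Proofs for Section \ref{sec:bench}}

\begin{proof}[Proof of Proposition \ref{prop:known}]
Suppose $\vartheta<\infty$, and let $\tau^*:=n^{-1}\sum_iY_i\{W_i/\pi_i-(1-W_i)/(1-\pi_i)\}$. Given the cluster shocks, its summands are independent and its mean is $\tau$, so $E(\tau^*-\tau)^2\le\vartheta/n$. The observed outcomes are functions of the treatment vector $W$. Hence $E[\tau^*\mid W]$ can be computed from the data when $\pi$ is known, and by Jensen's inequality it obeys the same bound.

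If $\vartheta=\infty$, assume by symmetry that $E[1/\pi_i]=\infty$. Let the two dimensions coincide, with clusters of size $N$. Set $y_i(0)=0$. Independently in each cluster, draw $\mu\sim U[0,1]$ and then independent Bernoulli$(\mu)$ outcomes $y_i(1)$. In a cluster with $L$ treated units, the expected posterior variance of $\mu$ is $1/\{6(L+2)\}$. Thus $n$ times the Bayes risk is at least $E[(N-L)^2/\{6N(L+2)\}]$. By the strong law and Fatou's lemma, its lower limit as $N\to\infty$ is at least $E[(1-\pi_i)^2/(6\pi_i)]=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:balanced}]
Assume $\vartheta<\infty$. The objective \eqref{eq:balanced} is strictly convex, so $w^1$ is equivariant under permutations of rows and of columns. An entry of $\Omega:=E[(w^1-\mathbf 1)(w^1-\mathbf 1)']$ therefore depends only on whether the two units share a row and whether they share a column. It follows that $\Omega=\sum_l\mu_lP_l$, with $\mu_l=E\|P_l(w^1-\mathbf 1)\|^2/\operatorname{rank}P_l$.

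The vector $(W_i/\pi_i)$ is feasible, and its coordinates are uncorrelated with mean one and variance $E[(1-\pi_i)/\pi_i]$. Hence $\|\Omega\|\le\sum_l\mu_l\le4E[(1-\pi_i)/\pi_i]$. The control arm has the bound $4E[\pi_i/(1-\pi_i)]$. Combine the arms using $\|y(w)\|^2\le n$ and $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:result}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the lower bound, draw the $2n$ potential outcomes as independent random signs. Given the data, the $n$ unobserved ones are still independent signs, so the Bayes risk is $1/n$.

For the upper bound, start with the graph model. Apply Proposition \ref{prop:core}, delete the edges in $E_0$, and repeat on the remaining graph until it is empty. After $l$ rounds, at most $(1-c_0)^ln$ edges remain. By the triangle inequality in $L^2$, the sum of the estimators estimates the total over all edges with error at most $C\sqrt{\eta n}$.

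Now take any cluster structure. By symmetry between the arms, it suffices to estimate $\sum_iy_i(1)$ with $L^2$ error $C\sqrt n$. For an intersection $m$ of size $N_m=N$, let $\ell_N:=\lceil\eps N/2\rceil$, and let $I_m$ indicate that at least $\ell_N$ of its units are treated. Given all $A_g$ and $B_h$, the $I_m$ are independent with means $\pi^{(N)}(A_g,B_h)$, for a function $\pi^{(N)}$ common to all intersections of size $N$. Chernoff's bound gives $1-\pi^{(N)}\le e^{-\eps N/8}$. The intersections of size $N$ therefore follow a graph model with lower bound $1-e^{-\eps/8}$ and with $\eta\le e^{-\eps N/8}$.

If $I_m=1$, draw $\ell_N$ units without replacement from the treated units in $m$. If $I_m=0$, draw them from all units in $m$. Let $y_m^*$ be the mean of $y_i(1)$ over the drawn units, which is observed when $I_m=1$. Given the cluster shocks, treatments are independent across intersections and exchangeable within them. The drawn sets are therefore uniform, mutually independent, and independent of $(A,B,I)$. Consequently $\sum_mN_my_m^*$ is unbiased for $\sum_iy_i(1)$, with variance at most $\sum_mN_m^2/\ell_{N_m}\le2n/\eps$.

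Conditional on the drawn sets, the $y_m^*$ are fixed outcomes in the graph models above. Estimate their total for each $N$, multiply by $N$, and add. The $L^2$ distance from $\sum_mN_my_m^*$ is at most $C\sum_{N\ge1}Ne^{-\eps N/16}\sqrt n\le C\sqrt n$. Averaging the estimator over the draws makes it nonrandomized without increasing its risk.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sampling}]
Given $R$, the sampled units form a population satisfying Assumptions \ref{asmp:design} and \ref{asmp:overlap}, with ATE $\tau_R$. Hence $E[(\hat\tau-\tau_R)^2\mid R]\le C_\eps/N$. Take expectations and use the triangle inequality.
\end{proof}

\subsection{Proofs of the Lemmas in Sections \ref{sec:graph}--\ref{sec:correction}}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Color the vertices independently and uniformly. Both ends of an eligible edge have color 0 with probability $1/9$, and then $k_i\sim\mathrm{Bin}(b_i-1,1/3)$. Markov's inequality for $b_i-1-k_i$ gives $k_i\ge(b_i-1)/6$ with conditional probability at least $1/5$. In expectation, therefore, at least $n/90$ eligible edges have ends of color 0 and $6(k_i+1)\ge b_i$.

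Column $h$ has at most $1+\log_2d(h)\le2\sqrt{d(h)}$ blocks. So at most $\sum_h2c_0d(h)=2c_0n$ edges have $b_i<c_0\sqrt{\Delta_i}$.

Call an edge \emph{bad} if it lies in no subgraph as in (a). This event does not depend on the colors of its own ends. Fix $l\ge0$, and consider the bad edges with both ends of color 1 and $2^l\le D_i<2^{l+1}$. They contain no nonempty subgraph of minimum degree at least $c_02^{l+1}$, because an edge with the largest $\Delta_i$ in such a subgraph would not be bad. Deleting vertices of smaller degree one at a time shows that there are at most $c_02^{l+1}|\{x:d(x)\ge2^l\}|$ such edges. The sum over $l$ is at most $4c_0\sum_xd(x)=8c_0n$. The expected number of bad edges with both ends of color 0 equals the expected number with both ends of color 1, so it obeys the same bound.

The expected number of edges meeting all the requirements is thus at least $n/90-10c_0n\ge c_0n$. Some coloring attains it.
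\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ideal}]
The series converges uniformly, with $|\phi|\le\eta/\eps$, and $\phi-\mathcal K\phi=\sigma(1-p)$. Let $\bar\phi_G$ and $\bar\phi_H$ be the means of $\phi$ on the row and column copies. Evaluating the equation at a row value $u$ and at a column value $v$ gives
\begin{align*}
\int\pi(u,v)\{1+\phi(u)-\phi(v)\}\,dv&=1-\eps\bar\phi_H,\\
\int\pi(u,v)\{1+\phi(u)-\phi(v)\}\,du&=1+\eps\bar\phi_G.
\end{align*}
By Fubini's theorem the two constants agree. Call their value $\kappa$, so that $|\kappa-1|\le\eta\le1-\eps$. Distinct edges share at most one vertex, and conditioning on its latent variable shows that the $\omega_i$ are uncorrelated. Finally, $|\omega_i|\le(1-W_i)+C\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
Every embedding is injective, sends rows to rows, and sends the column end of the root edge to $h_i$. Given $U_{h_i}$, the variables on the embedded tree therefore have the same distribution for every embedding. This proves (a). For edges that are not heavy, $z_i=0$ and (b) holds with $C=4D_0$. It remains to prove (b) and (c) for heavy edges.

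\medskip\noindent\emph{Step 1: conditional expectations on the tree.}
For every set $J$ of sites of $\mathcal T_s$, I claim that
\begin{equation} \label{eq:pin}
\big\|E[\Psi_s\mid\text{variables in }J]\big\|_2\le C^{|J|+1}\sqrt\eta\,\rho^s.
\end{equation}
Conditioning on more variables cannot decrease the left side. Add the root edge and its ends to the conditioning set. Whenever $J$ contains a comb vertex other than $x_0$, or the edge from that vertex to its parent, add the other member of the pair and call the edge \emph{pinned}. At most $|J|$ edges are pinned. Let
\[
\Xi:=\eta+\sum_{\text{pinned }l}1\{e_l>1-\eta\},\qquad\text{so that}\quad\|\Xi\|_2\le(|J|+1)\sqrt\eta.
\]
Whatever the latent value at the walker's vertex, the terminal factor has conditional mean at most $\Xi$ in absolute value.

Multiply each nonterminal factor on a pinned edge by $\eps/4$. A word uses each edge at most once, so undoing this change costs a factor of at most $(4/\eps)^{|J|}$. Suppose the walker has $q$ letters left and its vertex has latent value $u$. I show by induction that the absolute conditional means of the remaining modified products, summed over the $2^q$ continuations, total at most $\rho^q\Xi$.

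An unpinned ``stay'' multiplies the bound for $q-1$ by $1-p(u)$. For an unpinned ``move'', integrate out the edge variable first. This leaves the nonnegative factor $\pi(u,u')-\eps$, so the multiplier is $p(u)-\eps$. A pinned step of either kind has multiplier at most $\eps/4$. The multipliers of the two possible next letters sum to at most $1-\eps+\eps/2=\rho$, which completes the induction. Applying this to both combs, and using $\|1-W\|_2\le\sqrt\eta$ for the extra term in $\Psi_0$, proves \eqref{eq:pin}.

Write $\Psi_s=\sum_J\psi_{s,J}$ for the Hoeffding decomposition with respect to the independent site variables. Thus $\psi_{s,J}$ depends only on the variables in $J$ and has mean zero in each of them. By orthogonality, $\|\psi_{s,J}\|_2$ also obeys the bound \eqref{eq:pin}.

\medskip\noindent\emph{Step 2: the dominating matrix.}
I treat $V_i$ and $T_i$ together and write $\iota_i$ for either embedding. For $V_i$, the \emph{anchored} sites are the root edge and its ends, and $\xi_i:=V_i-\kappa-\omega_i$. For $T_i$, only the column end is anchored, and $\xi_i:=T_i-\kappa$. Set $\xi_i=0$ if $i$ is not heavy.

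By \eqref{eq:comb} and Lemma \ref{lem:ideal}, $1+\sum_{s\ge0}E[\Psi_s\mid\text{anchored variables}]$ equals $\kappa+\omega_i$ in the first case and $\kappa$ in the second. In both cases, therefore,
\[
\xi_i=\sum_{s,J}a_i^{s,J}\,E_{\iota_i}\psi_{s,J}(\iota_i(J)),\qquad
a_i^{s,J}:=\begin{cases}
1&i\text{ heavy},\ s\le t_i,\ J\text{ has an unanchored site},\\
-1&i\text{ heavy},\ s>t_i,\ \text{all sites of }J\text{ are anchored},\\
0&\text{otherwise}.
\end{cases}
\]

Fix $(s,J)$ and a vector $x$. The corresponding term of $x'\xi$ is $\sum_{\mathbf u}\alpha(\mathbf u)\psi_{s,J}(\mathbf u)$, where $\mathbf u$ ranges over $J$-indexed tuples of distinct sites of the graph and $\alpha(\mathbf u):=\sum_ix_ia_i^{s,J}P(\iota_i(J)=\mathbf u)$. Tuples with different underlying sets give orthogonal summands, and a set has at most $|J|!\le\nu_s^{|J|}$ orderings. The second moment of this term is therefore at most $\nu_s^{|J|}\|\psi_{s,J}\|_2^2\,x'\Gamma^{s,J}x$, where
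\[
\Gamma^{s,J}_{ij}:=a_i^{s,J}a_j^{s,J}\sum_{\mathbf u}P(\iota_i(J)=\mathbf u)\,P(\iota_j(J)=\mathbf u).
\]
This is a Gram matrix that does not depend on $\pi$. Apply Cauchy--Schwarz over $(s,J)$ with weights $\rho^s\nu_s^{-|J|}$, which sum to at most $3/(1-\rho)$. With \eqref{eq:pin}, this gives, for a constant $C_1\ge1$ that does not depend on $D_0$,
\[
E(x'\xi)^2\le C\eta\,x'\Gamma^\xi x,\qquad
\Gamma^\xi:=\sum_{s,J}\rho^s(C_1\nu_s^2)^{|J|}\,\Gamma^{s,J}.
\]

\medskip\noindent\emph{Step 3: the diagonal.}
There are at most eight sets of anchored sites, each of size at most three. They contribute at most $C\sum_{s>t_i}\rho^s\nu_s^6\le C\rho^{t_i/2}\le C/D_i$ to $\Gamma^\xi_{ii}$.

For any other $J$, let $q\ge1$ count the unanchored vertices that belong to $J$ or whose parent edge does. Then $|J|\le2q+3\le5q$, and at most $8(3\nu_s)^q$ sets have a given $q$. Since the graph is bipartite, $\iota_i(J)$ determines the images of these $q$ vertices. Each image is conditionally uniform on at least $c_0D_i/2$ points, so $\Gamma^{s,J}_{ii}\le\{2/(c_0D_i)\}^q$. These sets contribute at most
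\[
\sum_{s\le t_i}\rho^s\sum_{q\ge1}\big(C_2\nu_s^{11}/D_i\big)^q,
\]
where $C_2$ does not depend on $D_0$. Because $t(D)=O(\log D)$, we can choose $D_0$ so that every $D>D_0$ satisfies
\[
C_2\nu_{t(D)}^{11}\le D/2\qquad\text{and}\qquad\nu_{t(D)}+1\le c_0D/2.
\]
The second inequality guarantees the number of choices in the embeddings. The first bounds the double sum by $C/D_i$. Thus $\Gamma^\xi_{ii}\le C/D_i$.

The case of $T_i$ gives (b). For heavy $i$, $z_i$ is $\omega_i$ plus the difference of the two versions of $\xi_i$. Part (c) follows from Lemma \ref{lem:ideal}, with $\Gamma$ the sum of the two versions of $\Gamma^\xi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smoother}]
By construction $Q_{gg}=I$, so $S_{gg}=0$. Since $M^{-1}\preceq I$, we have $\Lambda_{gg}\succeq I$. Since $\Lambda_{gg}$ is a Schur complement in $M$, we have $\Lambda_{gg}\preceq M_{gg}$. Row $g$ has at most $d(g)$ edges in $E_0$, each with $\Gamma_{ii}\le C/d(g)$, so $\|M_{gg}\|\le1+\operatorname{tr}\Gamma_{gg}\le C$. Hence $\|Q\|\le C$ and $Q'MQ=\Lambda M^{-1}\Lambda\preceq CI$. Moreover, $S'MS=M-2\Lambda+\Lambda M^{-1}\Lambda$, so
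\[
(S'MS)_{gg}=M_{gg}-\Lambda_{gg}\preceq\Gamma_{gg}.
\]
Both moment bounds now follow from Lemma \ref{lem:dom}(c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}

I first record a standard inequality for leave-out sums.

\begin{lemma} \label{lem:bilinear}
Let $X_1,X_2,\dots$ be finitely many independent random elements. Let $\delta_a$ be a bounded, mean-zero vector function of $X_a$, and let $\gamma_a=c_a+\sum_{b\ne a}\gamma_{ab}(X_b)$ with constant $c_a$ and bounded $\gamma_{ab}$. Then $E(\sum_a\gamma_a'\delta_a)^2\le2\sum_aE(\gamma_a'\delta_a)^2$.
\end{lemma}

\begin{proof}
Center each $\gamma_{ab}$ by changing $c_a$. For $a\ne b$, independence gives
\[
E[(\gamma_a'\delta_a)(\gamma_b'\delta_b)]=E[(\gamma_{ab}'\delta_a)(\gamma_{ba}'\delta_b)]\le\tfrac12E(\gamma_{ab}'\delta_a)^2+\tfrac12E(\gamma_{ba}'\delta_b)^2.
\]
Orthogonality gives $\sum_{b\ne a}E(\gamma_{ab}'\delta_a)^2\le E(\gamma_a'\delta_a)^2$. Sum over $a$ and $b$.
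\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
\emph{Step 1: preliminaries.}
By the \emph{variables of a row} I mean its latent variable and the $e_i$ on all of its edges. Besides column latents, $T_j$ and $\hat\kappa$ depend only on rows of color 1, $z_j$ depends only on those rows and on $g_j$, and $r_j$ depends only on rows of color 2. Since $S_{gg}=0$, $\zeta_j$ depends neither on row $g_j$ nor on rows of color 2. Lemmas \ref{lem:dom} and \ref{lem:smoother} and the choice of $i^*$ give
\begin{equation} \label{eq:zeta}
E\zeta_j^2\le C/D_j,\qquad \|z_j\|_2+\|T_j\|_2+\|V_j\|_2\le C.
\end{equation}

For $L\sim\mathrm{Bin}(k,p)$ and an integer $q\ge1$,
\begin{equation} \label{eq:binom}
E\Big[\frac{(k+1)p}{L+1}\Big]=1-(1-p)^{k+1},\qquad E(L+1)^{-q}\le\frac{q!}{\{(k+1)p\}^q}.
\end{equation}
Both follow by shifting the binomial sum, the second after using $(L+1)^{-q}\le q!/\{(L+1)\cdots(L+q)\}$. Put $p_j:=p(U_{h_j})$ and $f_j:=(1-p_j)^{k_j+1}$. Given the column latents, $L_j\sim\mathrm{Bin}(k_j,p_j)$. So $p_jr_j$ has conditional mean $1-f_j$, and $r_j$ has a bounded conditional second moment. Lemma \ref{lem:select}(b) gives
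\begin{equation} \label{eq:fail}
0\le f_j\le\eta(1-\eps)^{k_j}\le C\eta\,e^{-c\sqrt{\Delta_j}}.
\end{equation}

Since $V_j-\hat\kappa-\zeta_j=(Q'z)_j$, we have the identity
\begin{equation} \label{eq:decomp}
\tilde\theta-\hat\kappa\theta=
\underbrace{z'Qy}_{\rm I}
-\underbrace{\sum_jy_j(W_jr_j-1+f_j)\zeta_j}_{\rm II}
-\underbrace{z'Q(y\circ f)}_{\rm III}
+\underbrace{\sum_jy_jf_j(V_j-\hat\kappa)}_{\rm IV},
\end{equation}
where $\circ$ is the coordinatewise product. Lemma \ref{lem:smoother} gives $E[\mathrm I^2]\le C\eta n$.

\medskip\noindent\emph{Step 2: term II.}
Write $\mathrm{II}=\mathrm{II}_1+\mathrm{II}_2$, where
\[
\mathrm{II}_1:=\sum_jy_jr_j(W_j-p_j)\zeta_j,\qquad
\mathrm{II}_2:=\sum_jy_jp_j\big(r_j-E[r_j\mid U_{h_j}]\big)\zeta_j.
\]
For $\mathrm{II}_1$, condition on the column latents and the rows of colors 1 and 2. Each $z_i$ is then a function of its own row, so Lemma \ref{lem:bilinear} applies to the rows of color 0. Cauchy--Schwarz within each row gives
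\[
E[\mathrm{II}_1^2]\le2\sum_jD_j\,E[r_j^2(W_j-p_j)^2\zeta_j^2]\le C\eta\sum_jD_jE\zeta_j^2\le C\eta n.
\]
The second inequality holds because the three factors are independent given the column latents.

For $\mathrm{II}_2$, condition on the column latents and the rows of colors 0 and 1. Then $\mathrm{II}_2=\sum_{\mathcal B}X_{\mathcal B}(r_{\mathcal B}-Er_{\mathcal B})$, where $\mathcal B$ ranges over the blocks meeting $E_0$, and $X_{\mathcal B}:=\sum_{j\in\mathcal B\cap E_0}y_jp_j\zeta_j$ is fixed. By the Efron--Stein (1981) inequality, the variance is at most half the sum, over rows $g$ of color 2, of the mean squared change caused by resampling the variables of $g$.

Row $g$ meets at most $d(g)$ blocks, in one edge each. In such a block, let $L'\sim\mathrm{Bin}(k_{\mathcal B}-1,p_{\mathcal B})$ count the other treated edges with rows of color 2. The treatment of the edge at $g$ changes with probability at most $2\eta$, independently of $L'$, and $r_{\mathcal B}$ then changes by $(k_{\mathcal B}+1)/\{(L'+1)(L'+2)\}$. By \eqref{eq:binom}, the mean squared change in $r_{\mathcal B}$ is at most $C\eta/(k_{\mathcal B}+1)^2$. Also $d(g)\le2D_j$ for every $j\in\mathcal B$, and $X_{\mathcal B}^2\le b_{\mathcal B}\sum_{j\in\mathcal B\cap E_0}\zeta_j^2$. Cauchy--Schwarz over the blocks at $g$ therefore bounds the conditional variance by
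\[
C\eta\sum_{\mathcal B}\frac{k_{\mathcal B}b_{\mathcal B}}{(k_{\mathcal B}+1)^2}\sum_{j\in\mathcal B\cap E_0}D_j\zeta_j^2.
\]
Lemma \ref{lem:select}(b) and \eqref{eq:zeta} give $E[\mathrm{II}_2^2]\le C\eta n$.

\medskip\noindent\emph{Step 3: sums of local statistics.}
Let $\mathcal N_h$ be the set of vertices reachable from column $h$ by a path of length at most $t(d(h))+2$ whose vertices all have degree at most $d(h)$. Call a variable \emph{local at $h$} if it depends only on sites of the subgraph induced by $\mathcal N_h$. By Lemma \ref{lem:select}(a) and eligibility, $V_j$, $T_j$, $F_j$ and $f_j$ are local at $h_j$.

Suppose $d(h')\le d(h)$ and $\mathcal N_{h'}$ meets $\mathcal N_h$. Then a path of length at most $2t(d(h))+4$, through vertices of degree at most $d(h)$, joins $h$ to $h'$. The number of such $h'$ is at most
\begin{equation} \label{eq:count}
\exp\{C\log^2(2d(h))\}.
\end{equation}
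The factor $e^{-c\sqrt{d(h)}}$ absorbs \eqref{eq:count}, and any fixed power of $d(h)$, after a change of constants. Local variables with disjoint sets $\mathcal N_h$ are independent. Charging each covariance to the column of larger degree shows that
\begin{equation} \label{eq:local}
X_h\text{ local at }h\text{ and }\|X_h\|_2\le C\eta\,e^{-c\sqrt{d(h)}}\text{ for all }h
\quad\Longrightarrow\quad\operatorname{Var}\Big(\sum_hX_h\Big)\le C\eta n.
\end{equation}

\medskip\noindent\emph{Step 4: term III.}
Let $\bar f:=Ef$ and $\delta_j:=y_j(f_j-\bar f_j)$. Then
\[
\mathrm{III}=z'Q(y\circ\bar f)+\sum_j\delta_j\sum_{i:\,h_i\ne h_j}Q_{ij}z_i+\sum_h\ \sum_{i,j:\,h_i=h_j=h}Q_{ij}z_i\delta_j.
\]
The first part has second moment at most $C\eta n$ by Lemma \ref{lem:smoother}.

For the second part, condition on everything except the latents of columns of color 0. Then $z_i$ and $\delta_i$ are functions of $U_{h_i}$, so Lemma \ref{lem:bilinear} applies to these columns. The inner sum equals $(Q'z)_j-\sum_{i:\,h_i=h_j}Q_{ij}z_i$ and has $L^2$ norm at most $Cd(h_j)$. By \eqref{eq:fail}, the second moment is at most $C\eta^2\sum_hd(h)^4e^{-c\sqrt{d(h)}}\le C\eta n$.

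In the third part, the summand for $h$ is local at $h$ and has $L^2$ norm at most $C\eta\,d(h)^2e^{-c\sqrt{d(h)}}$. Its mean is exactly zero, because $E[z_i\mid U_{h_i}]=0$ by Lemma \ref{lem:dom}(a). So \eqref{eq:local} applies, and $E[\mathrm{III}^2]\le C\eta n$.

\medskip\noindent\emph{Step 5: term IV.}
By Lemma \ref{lem:dom}(a), the numbers $\beta_a^1:=E[f_jV_j]=E[f_jT_j]$ and $\beta_a^0:=Ef_j$ depend only on the type $a$ of $j$. Let $\theta_a$ be the total of $y_j$ over the edges in $E_0$ of type $a$. Apply \eqref{eq:local} to $\sum_jy_jf_jV_j$ and to $\sum_jy_jf_j$. Since $\hat\kappa\le2$,
\begin{equation} \label{eq:four}
\Big\|\mathrm{IV}-\sum_a(\beta_a^1-\hat\kappa\beta_a^0)\theta_a\Big\|_2\le C\sqrt{\eta n}.
\end{equation}

Fix a type $a$ with column degree $\Delta$, and let $l\in\{0,1\}$. Given the column latents, $F_j$ is Bernoulli$(f_j)$ and independent of $T_j$. Hence $\hat\beta_a^l$ is unbiased for $\beta_a^l$, and its summands have second moments at most $C\eta e^{-c\sqrt\Delta}$. By \eqref{eq:count}, each summand is independent of all but $\Delta\exp\{C\log^2(2\Delta)\}$ of the others. Therefore
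\[
\|\hat\beta_a^l-\beta_a^l\|_2\le C\sqrt{\eta/n_a}\;e^{-c\sqrt\Delta},\qquad|\beta_a^l|\le C\eta\,e^{-c\sqrt\Delta}.
\]
Next, $|\hat\theta_a|\le n_a$. With $\bar p:=EW_j\ge\eps$ and sums over type $a$,
\[
\bar p\,(\hat\theta_a-\theta_a)=\sum_j(W_j-\bar p)y_j-\frac{\hat\theta_a}{n_a}\sum_j(W_j-\bar p).
\]
This identity also holds when no edge of the type is treated. Each of the two sums has variance at most $2\Delta n_a$, so $\|\hat\theta_a-\theta_a\|_2\le C\sqrt{\Delta n_a}$. Consequently
\[
\|\hat\beta_a^l\hat\theta_a-\beta_a^l\theta_a\|_2\le n_a\|\hat\beta_a^l-\beta_a^l\|_2+|\beta_a^l|\,\|\hat\theta_a-\theta_a\|_2\le C\sqrt{\eta n}\;e^{-c\sqrt\Delta}.
\]
At most $\Delta^2$ types have column degree $\Delta$, so these bounds sum to at most $C\sqrt{\eta n}$. By \eqref{eq:four}, the sum subtracted in \eqref{eq:estimator} is within $C\sqrt{\eta n}$ of IV in $L^2$. The result follows from \eqref{eq:decomp} and $\hat\kappa\ge\eps$.
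\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Abadie, A., A. Agarwal, R. Dwivedi, and A. Shah (2024): ``Doubly Robust Inference in Causal Latent Factor Models,'' arXiv:2402.11652.
\item Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2020): ``Sampling-Based versus Design-Based Uncertainty in Regression Analysis,'' \emph{Econometrica}, 88, 265--296.
\item Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2023): ``When Should You Adjust Standard Errors for Clustering?'' \emph{Quarterly Journal of Economics}, 138, 1--35.
\item Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust Inference with Multiway Clustering,'' \emph{Journal of Business \& Economic Statistics}, 29, 238--249.
\item Chen, J. Y., G. Valiant, and P. Valiant (2020): ``Worst-Case Analysis for Randomly Collected Data,'' arXiv:1911.03605.
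\item Deville, J.-C., and C.-E. S\"arndal (1992): ``Calibration Estimators in Survey Sampling,'' \emph{Journal of the American Statistical Association}, 87, 376--382.
\item Dubrule, O. (1983): ``Cross Validation of Kriging in a Unique Neighborhood,'' \emph{Mathematical Geology}, 15, 687--699.
\item Efron, B., and C. Stein (1981): ``The Jackknife Estimate of Variance,'' \emph{Annals of Statistics}, 9, 586--596.
\item Holt, D., and T. M. F. Smith (1979): ``Post Stratification,'' \emph{Journal of the Royal Statistical Society, Series A}, 142, 33--46.
\item Hoshino, T., and T. Yanagi (2024): ``Estimating Dyadic Treatment Effects with Unknown Confounders,'' arXiv:2405.16547.
\item Miratrix, L. W., J. S. Sekhon, and B. Yu (2013): ``Adjusting Treatment Effect Estimates by Post-Stratification in Randomized Experiments,'' \emph{Journal of the Royal Statistical Society, Series B}, 75, 369--396.
\item Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421.
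\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.
\item Tian, P., J. Liu, L. Shi, and P. Ding (2026): ``Causal Inference in Two-Sided Randomization Designs: Factorial Regression, Two-Way Clustering, and Covariate Adjustment,'' arXiv:2609.22761.
\item Xu, R., and L. Yap (2024): ``Clustering with Potential Multidimensionality: Inference and Practice,'' arXiv:2411.13372.
\item Yap, L. (2023): ``Design-Based Multi-Way Clustering,'' arXiv:2309.01658.
\item Yap, L. (2026): ``Variance Estimation with Dependence and Heterogeneous Means,'' arXiv:2603.11497.
\end{list}

\end{document}
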